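# Clique Enumeration Is Conditionally Optimal for $(r,s)$ Nucleus Decomposition When $s<2r$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether exact $(r,s)$ nucleus decomposition must pay for enumerating $s$-cliques. Shi, Dhulipala, and Shun solve the problem in $O(m\alpha^{s-2})$ work on graphs with $m$ edges and arboricity $\alpha$. We show that for every $r<s<2r$, lowering the exponent of $\alpha$ would polynomially speed up arbitrary sequences of dependent Boolean tensor–vector products generated by small circuits. The bound is therefore optimal, even against algebraic algorithms, under a static analogue of the online matrix–vector (OMv) hypothesis that we introduce. For $s\le 3r/2$, which includes $(2,3)$ and $(3,4)$, the products are ordinary matrix–vector products, and an improvement would also compute the simulation preorder in truly subcubic time.

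For algorithms that support edge deletions, as peeling does, the same lower bound follows from the existing OMv and $\mathrm{OuMv}_q$ hypotheses. Under the higher-order forms of our hypothesis, we also show that $(r,r+1)$ nucleus decomposition with $r\ge 2$ needs $m^{(r+1)/2-o(1)}$ work, so the $O(m^{3/2})$ bound for truss decomposition is tight.

## 1 Introduction

Core and truss decompositions are standard tools for locating the dense regions of a network. The nucleus decomposition of Sarıyüce et al. [22] extends both. Informally, it assigns to each $r$-clique the largest $k$ such that the clique belongs to a structure in which every $r$-clique lies in at least $k$ $s$-cliques. Cores are the case $(1,2)$ and trusses are the case $(2,3)$. The case $(3,4)$ is the one that Sarıyüce et al. found most informative.

The standard algorithm repeatedly *peels* an $r$-clique that lies in the fewest remaining $s$-cliques. Shi, Dhulipala, and Shun [24] showed how to do this in $O(m\alpha^{s-2})$ work, the worst-case cost of listing the $s$-cliques. However, the output has only one number per $r$-clique, and listing is not the cheapest way to learn about cliques. Fast matrix multiplication counts triangles in $O(m^{1.41})$ time [2], and for $s\ge4$ it counts $s$-cliques in $O(m\alpha^{s-2-\delta})$ time for some $\delta>0$ (apply [21] inside each out-neighborhood). Recent algorithms beat brute force even in hypergraphs [7, 13]. The difficulty of counting therefore does not explain the cost of nucleus decomposition.

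In this paper, we locate the cost in the *dependencies* between peeling steps. We build graphs on which peeling carries out a long sequence of matrix–vector or tensor–vector products, each depending on the previous results. The construction is lossless: $m\alpha^{s-2}$ is within a constant factor of the number of elementary operations simulated.

The main obstacle is that peeling has no direction. An $s$-clique supports all of its $r$-cliques, so peeling an "output" damages its "inputs." Protecting one input takes as many extra $s$-cliques as the input takes part in, and a private gadget for this purpose would be polynomially too large. We instead arrange the products in a grid in which each protecting gadget is shared by many products, and we do so without raising the arboricity.

Our contributions are as follows.

- For all $r<s<2r$, an $O(m\alpha^{s-2-\varepsilon})$ algorithm speeds up circuits of dependent products of order $q=\lceil r/(2r-s)\rceil$, and so refutes the hypothesis $\mathrm{Seq}_q$ of Section 3 (Theorem 1). For $s\le 3r/2$, it also gives a truly subcubic algorithm for the simulation preorder (Corollary 1).
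- For the same pairs, maintaining one nucleus under edge deletions needs $m\alpha^{s-2-o(1)}$ total time under the $\mathrm{OuMv}_q$ hypothesis, which is the OMv hypothesis when $s\le 3r/2$ (Theorem 2).
- If $\mathrm{Seq}_q$ holds for arbitrarily large even $q$, then $(r,r+1)$ nucleus decomposition needs $n^{r+1-o(1)}$ time on $n$-vertex graphs, for every $r\ge2$ (Theorem 3).
- A truly subcubic algorithm for OMv over the integers would give one for truss decomposition (Theorem 4). Any cubic lower bound for trusses must therefore imply a hypothesis of this type.

The reductions are unconditional. The hypothesis $\mathrm{Seq}_q$ is introduced here, and we do not know how to derive it from OMv. We make no claim for $s\ge 2r$.

## 2 Related Work

Matula and Beck [20] compute cores in linear time. Trusses were introduced by Cohen [9] and can be computed in $O(m^{3/2})$ time [26]. For general nuclei there are local algorithms [23] and work-efficient parallel algorithms [24, 25], the latter built on Chiba–Nishizeki clique listing [8]. Burkhardt et al. [5] use fast matrix multiplication to compute the low levels of the truss decomposition.

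The closest static lower bounds concern triangles. Conte et al. [10] show that approximating trussness is hard for combinatorial algorithms, assuming the hardness of combinatorial Boolean matrix multiplication. Kopelowitz et al. [18] base the $m\alpha$ bound for triangle listing on the 3SUM hypothesis, which has since been refuted [1]. Neither argument excludes an algebraic $O(m^{3/2-\varepsilon})$ truss algorithm, and neither addresses $s\geq 4$.

Simulating circuits by peeling goes back to Anderson and Mayr [3], who proved that the $k$-core problem is P-complete. Couto and Fernandes [11] use such simulations to prove OMv-based bounds on the update time of dynamic cores and trusses. Our gadgets for single gates follow these works. Their reductions spend at least one edge per gate, so they cannot give a static bound that is superlinear in $m$.

The OMv hypothesis is due to Henzinger et al. [15], and its tensor form to Jin and Xu [17]. Larsen and Williams [19] save a subpolynomial factor for OMv. The idea of a static counterpart of OMv comes from Bringmann et al. [4], whose hypothesis concerns simulating a nondeterministic automaton. We do not assume that task to be hard: our hypothesis allows negation, and arbitrary small circuits, between products.

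The simulation preorder of an $N$-state system can be computed in $O(N^3)$ time [16]. Cairo and Rizzi [6] give a subcubic algorithm for acyclic systems. We know of no truly subcubic algorithm for the general case.

## 3 Preliminaries

**Graph Notation and Definitions.** Graphs are simple and undirected, with $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha$. The integers $r<s$ are constants. We write $[a]=\{1,\dots,a\}$, and $\mathbf 1[P]$ for the truth value of $P$. To *join* two vertex sets is to add all edges between them.

Let $F$ be a family of $r$-cliques. An $s$-clique is *intact* in $F$ if all of its $r$-subsets belong to $F$. The *core number* of an $r$-clique $R$ is the largest $k$ such that $R$ belongs to a family in which every member lies in at least $k$ intact $s$-cliques. The *$(r,s)$ nucleus decomposition problem* is to compute all core numbers. These are the values returned by peeling [24].

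**Model of Computation.** We use the word RAM with logarithmic word size. Each lower bound uses a deterministic reduction that runs the assumed algorithm once. The bounds thus apply to bounded-error randomized algorithms, and to the work of parallel algorithms.

**Products and Circuits.** For a tensor $M:[N]^q\to\{0,1\}$, the *order-$q$ product* of $x^1,\dots,x^{q-1}\in\{0,1\}^N$ is the vector with coordinates
$$M(x^1,\dots,x^{q-1})_j=\bigvee_{i_1,\dots,i_{q-1}} M(i_1,\dots,i_{q-1},j)\wedge x^1_{i_1}\wedge\dots\wedge x^{q-1}_{i_{q-1}}.$$
For $q=2$, this is the Boolean matrix–vector product.

An *order-$q$ circuit* is an acyclic circuit with constant inputs, $S_0$ ordinary gates (NOT, and binary AND and OR), and $T$ product gates that share one tensor. Its *size* is $S=S_0+TN+N^q$, and its *volume* is $W=TN^q$. Direct evaluation takes $O(S+W)$ time.

**Hypotheses.** In the $\mathrm{OuMv}_q$ problem, we are given $M\subseteq[N]^q$ and then $N$ online queries. Each query asks whether a set $U^1\times\dots\times U^q$ meets $M$. The *$\mathrm{OuMv}_q$ hypothesis* [17] states that total time $O(N^{q+1-\delta})$ is impossible for every $\delta>0$. For $q=2$, it is equivalent to the OMv hypothesis [15].

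For static problems, we replace the online adversary with a circuit. An *order-$q$ recurrent network* consists of a tensor $M$, an ordinary circuit $C:\{0,1\}^N\to\{0,1\}^N$ with at most $N^{3/2}$ gates, and a state $x_0\in\{0,1\}^N$. It evolves by
$$x_{t+1}=C\big(M(x_t,\dots,x_t)\big).$$

**Hypothesis $\mathrm{Seq}_q$.** *For all $\tau,\delta>0$, no randomized algorithm computes $x_T$ for $T=\lceil N^\tau\rceil$ in $O(TN^{q-\delta})$ time.*

As with OMv, fast matrix multiplication has no evident use here, because each vector becomes available only after the preceding product.

## 4 Lower Bound for $(r,s)$ Nucleus Decomposition

Sections 4.1 and 4.2 develop two general tools, Section 4.3 gives the main gadget, and Section 4.4 assembles the reduction. Throughout, $r<s<2r$, so $r\geq 2$. For an even parameter $a\ge2$, we set
$$d=s-r,\qquad g=r-d\ge1,\qquad q=\lceil r/g\rceil=1+\lceil d/g\rceil,\qquad k=a^d+1 .$$

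### 4.1 Prescribing Thresholds

We first allow different $r$-cliques to require different amounts of support. A *block* of a graph $H$ is a list of $r$ disjoint independent sets. Its *entries* are the $r$-cliques that have one vertex in each set. A *blueprint* is a graph $H$ with a collection of blocks, each having a *threshold* in $\{0,\dots,k\}$, such that every $r$-clique of $H$ is an entry of exactly one block.

A family of $r$-cliques is *stable* if each member lies in at least as many intact $s$-cliques as its threshold. A union of stable families is stable. The members of the largest stable family are the *survivors*.

**Lemma 1.** *A blueprint $H$ can be extended to a graph $G$ in which an $r$-clique of $H$ has core number at least $k$ if and only if it is a survivor. Each block receives $O(a)$ new vertices, which are adjacent only to each other and to that block. If $d=1$, the threshold of an entry may also depend on its vertex in the last set of the block.*

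*Proof.* Consider a block $(U_1,\dots,U_r)$ with threshold $\theta$. Write $k-\theta=\sum_{i=0}^{d-1}c_ia^i$ with $0\le c_i\le a+1$. For each $c_i>0$, take a complete $d$-partite graph with one part of size $c_i$, $i$ parts of size $a$, and all other parts of size 1. The disjoint union $D$ of these graphs has $O(a)$ vertices and exactly $k-\theta$ $d$-cliques. Join $D$ to every $U_j$. For each $i\in[r]$, add a clique $Q_i$ on $r+d(a+1)$ vertices, and join it to $D$ and to every $U_j$ with $j\ne i$.

Call an $r$-clique *new* if it contains a new vertex. A new clique $R$ either meets some $Q_i$, and so misses $U_i$, or meets no $Q_i$ and misses some $U_i$ because it has fewer than $r$ old vertices. In both cases $R\cup Q_i$ is a clique, and all of its $r$-subsets are new. Hence $R$ lies in at least $\binom{d(a+1)}{d}\ge(a+1)^d\ge k$ $s$-cliques that are intact in the family of new cliques.

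Now suppose that an $s$-clique contains an old $r$-clique $R$ and a new vertex. Its old vertices lie in one block, so there are at most $r$ of them. Thus $R$ is an entry of that block, no $Q_i$ is met, and the other vertices form a $d$-clique of $D$. So $R$ gains exactly $k-\theta$ $s$-cliques, and their other $r$-subsets are all new.

It follows that the survivors and the new cliques together form a family in which each member has at least $k$ intact $s$-cliques. Conversely, the old members of any such family form a stable family.

For the last claim, let $D$ be an independent set of size $k$, and connect each $v\in U_r$ to only $k-\theta(v)$ of its vertices. The argument is unchanged. ∎

### 4.2 Registers and Links

A *register* is a list of $r$ pairwise joined independent sets, called *parts*, each with numbered vertices. Its entries are indexed by tuples of numbers. A register is *wide* if all parts have size $a$, and *narrow* if all parts have size 1. In particular, every $r$-clique is a narrow register.

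Our blueprints start from disjoint, mutually non-adjacent blueprints called *components*. The simplest component is a single register, which forms one block. We connect components using *links*.

A link has as its ends two registers $(V_1,\dots,V_r)$ and $(V_{2r+1},\dots,V_{3r})$ in different components, with $|V_i|=|V_{2r+i}|$. It adds new parts $V_{r+1},\dots,V_{2r}$ with $|V_{r+i}|=|V_i|$, and $d-1$ new single-vertex *filler* parts. Its edges are as follows:

- $V_i$ and $V_j$ are joined if $0<|i-j|<r$;
- $V_i$ and $V_{i+r}$ are matched by equal numbers;
- each filler is joined to all other parts of the link.

Every choice of $r$ parts that includes a new part is a block. Its threshold is 2 if it consists of $r$ consecutive sets $V_i$, and 0 otherwise. Two end entries with the same index are *partners*.

Let $F$ be a family of $r$-cliques inside components. The *support* of $R\in F$ is the number of intact $s$-cliques containing $R$ in its component, plus the number of links in which $R$ has a partner in $F$. We call $F$ *supported* if each member's support is at least its threshold.

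**Lemma 2.** *The survivors inside components form the largest supported family.*

*Proof.* A clique lies either in one component or in one link. The two ends of a link are non-adjacent, so a clique has at most $r+1$ vertices in $V_1\cup\dots\cup V_{3r}$. An $s$-clique of the link therefore consists of all the fillers and one vertex from each of $r+1$ consecutive parts, where the first and last vertices have the same number.

These $s$-cliques form one chain for each index. The chain passes through entries $E_0,\dots,E_{2r}$, where $E_\ell$ is an entry of $(V_{\ell+1},\dots,V_{\ell+r})$, and $E_0$ and $E_{2r}$ are partners. Each consecutive pair shares one $s$-clique, whose other $r$-subsets have threshold 0. Each interior entry lies in exactly two $s$-cliques and has threshold 2.

So if one $s$-clique of a chain is intact in a stable family, then the family contains both partners. Hence a stable family restricts to a supported one. Conversely, a supported family becomes stable when we add the threshold-0 entries of all links, and all chains whose two ends are present. ∎

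### 4.3 The Multiplier

An *array* consists of $a^r$ Boolean values indexed by $[a]^r$. For $z\in[a]^r$ and $I\subseteq[r]$, let $z_I$ be the restriction of $z$ to $I$.

Partition $[d]$ into nonempty sets $K_1,\dots,K_{q-1}$, all of size $g$ except that the last may be smaller. Choose a $g$-element set $I_h$ with $K_h\subseteq I_h\subseteq[\max(d,g)]$. The sets $I_h$ are distinct, and none of them contains $r$. Let $J=\{d+1,\dots,r\}$, which also has $g$ elements.

A *tile* with parameter $\theta\in[a^d]$, *operands* $X_0,\dots,X_{q-1}$, and *result* $Y$ is the following constraint on arrays. For all $t\in[a]^d$ and $z_J\in[a]^g$,
$$Y[t,z_J]\ \le\ \mathbf 1\Big[\sum_{z_1,\dots,z_d}X_0[z]\prod_{h=1}^{q-1}X_h[t,z_{I_h}]\ \ge\ \theta\Big].\tag{1}$$
A tile involves $a^s$ terms in total. A *grid* consists of $a^2$ tiles with a common $\theta$, indexed by $(u,v)\in[a]^2$. Tile $(u,v)$ has operands $X_0^v,X_1^u,\dots,X_{q-1}^u$ and result $Y^{uv}$. Thus each operand is used by $a$ tiles.

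**Example.** For $(r,s)=(2,3)$, a tile compares each entry of a product of two $a\times a$ matrices with $\theta$. Its terms are the triangles of a complete tripartite graph, and each operand value is an edge in $a$ of these triangles. Such an edge must survive if its value is 1, even when all $a$ triangles are lost. It must be peeled if its value is 0, even when none are lost. We achieve this with $a+1$ further triangles through control edges, and threshold $a+1$. The same control edges serve all $a$ tiles that use the operand, so their cost is absorbed.

**Our Construction.** The *multiplier* of a grid is a component whose vertices are divided into independent *classes*. There are $s$ main classes, $A_1,\dots,A_d$ and $B_1,\dots,B_r$. The classes $A_d$ and $B_r$ are *large*: they consist of parts $A^{uv}$ and $B^{uv}$ of size $a$, one for each tile. Every other main class is one part of size $a$, shared by all tiles.

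We join all pairs of main classes except $A_d$ and $B_r$. Between these two, we join only $A^{uv}$ to $B^{uv}$. The *main $s$-cliques*, which take one vertex from each main class, thus correspond to tuples $(u,v,t,z)$. Define
$$\Phi_0=\{B_1,\dots,B_r\},\qquad \Phi_h=\{A_1,\dots,A_d\}\cup\{B_i:i\in I_h\}\quad(1\le h<q),$$
$$\Phi_{\rm out}=\{A_1,\dots,A_d\}\cup\{B_i:i\in J\}.$$
These are distinct sets of $r$ classes. The entries of $\Phi_h$, for $0\le h<q$, are *readers*. There is one reader for each tile and each position of its operand $h$. The entries of $\Phi_{\rm out}$ are *outputs*, and they form one wide register per tile.

Each $\Phi_h$ contains exactly one large class, which we call $L_h$. For each $0\le h<q$, we add the following.

1. We add a large class $C_h$, which has $a+1$ parts of size $a$ for each operand $X_h^w$, $w\in[a]$. We join $C_h$ to the classes in $\Phi_h\setminus\{L_h\}$.
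2. We match each part for $X_h^w$, by equal numbers, with the part of $L_h$ in each of the $a$ tiles that use $X_h^w$.
3. We add $d-1$ filler classes of size $a$, joined to each other, to $C_h$, and to the classes in $\Phi_h$.

The entries of $(\Phi_h\setminus\{L_h\})\cup\{C_h\}$ are *controls*. They form $a+1$ wide registers for each operand.

Every set of $r$ classes is a block. Readers and controls have threshold $k=a^d+1$, outputs have threshold $\theta+1$, and all other blocks have threshold 0.

The vertices added for $h$ have neighbors only in $\Phi_h$, $C_h$, and the fillers for $h$. These are $s$ classes in total. So every $s$-clique that is not main takes one vertex from each of these classes for some $h$, and we call it a *control clique*. We can now read off three facts.

- **(M1)** The only $r$-subsets of a main clique with positive threshold are its $q$ readers and its output. Every reader and every output lies in exactly $a^d$ main cliques. Those of an output correspond to the terms of its sum in (1).
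- **(M2)** The only $r$-subsets of a control clique with positive threshold are one reader and one control, which represent the same position of the same operand.
- **(M3)** A control lies in exactly $a\cdot a^{d-1}=k-1$ $s$-cliques. A reader lies in $(a+1)a^{d-1}\ge k$ control cliques.

The large classes have $O(a^3)$ vertices, each with $O(a)$ neighbors. The other classes have $O(a)$ vertices in total.

### 4.4 The Reduction

A *system* has variables, each of which is a bit or an array, and constraints of four kinds:

- **Zero:** $b=0$, for a bit $b$.
- **Or:** $y\le x\vee x'$, for three bits, or positionwise for three arrays. We allow $x=x'$.
- **Pack:** $Y[z]=b_z$ for all $z\in[a]^r$, for an array $Y$ and bits $b_z$ that need not be distinct.
- **Grid:** as in Section 4.3.

A Pack constraint has *weight* $a^r$, and a Grid constraint has weight $a^2$. Each other constraint, and each variable, has weight 1. The all-zero assignment is a solution, and solutions are closed under OR, so there is a greatest solution. A Zero constraint provides the constant 0, and a bit with no upper bound provides the constant 1.

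**Lemma 3.** *Given a system of total weight $w$, we can construct in $O(wa^2)$ time a graph with $O(wa^2)$ edges and arboricity $O(a)$, together with an $r$-clique for each bit. This clique has core number at least $k$ if and only if the bit is 1 in the greatest solution.*

*Proof.* We represent each variable by a path of linked registers, called *ports*. They are narrow for a bit and wide for an array. Each variable has at least one port, and a fresh port for each use below. The threshold of a port is the number of links at each of its entries, which is at most $3\le k$.

- For Zero, link a port of $b$ to a new narrow register with threshold 2.
- For Or, add a register with threshold 2. Link it to two ports of $x$, two ports of $x'$, and one port of $y$.
- For Pack, take one port of $Y$, and link each of its entries $z$ to a port of $b_z$.
- For Grid, add a multiplier. Link each control register to a port of its operand, and each output register to a port of its result.

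*A supported family $F$ gives a solution.* A port entry in $F$ needs all of its partners. So the entries with a given index along a path are all in $F$ or all outside $F$. Give this position the value 1 in the first case and 0 in the second. The Pack constraints then hold.

The register of a Zero constraint has only one link, so it is not in $F$, and $b=0$. For Or, if $y=1$ at some position, then the corresponding entry of the added register is in $F$. It has two partners in $F$, and only one of its links leads to the port chosen for $y$. Hence $x\vee x'=1$ there.

For Grid, a 1 in a result puts the corresponding output in $F$. The output has one link, so it lies in at least $\theta$ intact main cliques. By (M1), each reader in these cliques needs an intact control clique. By (M2) and (M3), the control in that clique needs its partner, so the operand has a 1 at the reader's position. Thus at least $\theta$ terms of (1) equal 1.

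*A solution gives a supported family.* Take all threshold-0 cliques of multipliers. Take all port entries, readers, controls, and outputs that represent a 1. In each Or register, take the entries at which $x\vee x'=1$.

Every chosen port entry has all of its partners, and every chosen Or entry has at least two. By (M2) and (M3), a chosen control has $k-1$ intact cliques and its partner, and a chosen reader has at least $k$ intact control cliques. By (M1) and (1), a chosen output has at least $\theta$ intact cliques and its partner.

By Lemma 2, the surviving port entries therefore describe the greatest solution. We obtain the graph from Lemma 1.

*Size.* There are $O(w)$ links and stand-alone registers, and each Grid constraint adds $O(a^3)$ vertices. So there are $O(wa)$ vertices. Delete them in the following order:

1. the vertices that Lemma 1 adds for links and stand-alone registers;
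2. the new vertices of links;
3. the stand-alone registers;
4. the large classes of multipliers;
5. the remaining $O(a)$ vertices of each multiplier, including those added by Lemma 1.

Each link, register, and multiplier has $O(1)$ blocks. Hence every vertex has $O(a)$ remaining neighbors when it is deleted. This bounds the arboricity by $O(a)$ and the number of edges by $O(wa^2)$. The edges can be written down in linear time. ∎

We next build large products from tiles. Let $\Lambda=[N]\times\{0,1\}$ be the set of *literals*, where $(i,b)$ asserts that coordinate $i$ equals $b$. Suppose that $a^{d+1}$ divides $T$ and $a^{g+1}$ divides $N$. For each $h\in[q-1]$, partition $\Lambda$ into groups of size $a^{|K_h|}$, keeping $(i,0)$ and $(i,1)$ together. A *box* is a Cartesian product of one group for each $h$, so it contains $a^d$ tuples.

**Lemma 4.** *Let $\theta\in[a^d]$ and $\odot\in\{\wedge,\vee\}$. Consider bits that are required to satisfy, for all $t\in[T]$ and $j\in[N]$,*
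$$y[t,j]\ \le\ \bigodot_{\text{boxes }\beta}\mathbf 1\Big[\sum_{\lambda\in\beta}\mu[\lambda,j]\prod_{h=1}^{q-1}x_h[t,\lambda_h]\ \ge\ \theta\Big].\tag{2}$$
*There is a system of weight $O\big(TN^q/a^s+(TN+N^q)a^r\big)$ whose solutions, restricted to these bits, are exactly the assignments satisfying (2).*

*Proof.* Split $[T]$ into groups of size $a^d$, each indexed by $[a]^d$. Split the range $[N]$ of $j$ into groups of size $a^g$, each indexed by $z_J$. Index each literal group for $h$ by $z_{K_h}$.

For each box and $j$-group, pack the bits of $\mu$ into an array $X_0$. For each $h$, $t$-group, and literal group, pack the bits of $x_h$ into an array $X_h$ that ignores the coordinates in $I_h\setminus K_h$. For each $t$-group and $j$-group, pack the bits of $y$ into an array. The total weight so far is $O((TN+N^q)a^r)$.

For each $t$-group, box, and $j$-group, create a tile with a fresh result array. There are $O(TN^q/a^{2d+g})=O(TN^q/a^s)$ tiles. Once the box is fixed, $X_0$ depends only on the $j$-group, and the other operands depend only on the $t$-group. By the divisibility assumptions, the tiles can be partitioned into grids, at weight 1 per tile.

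Finally, bound each array of $y$ by the AND or the OR of the corresponding results. This takes $O(1)$ Or constraints and auxiliary arrays per tile. ∎

With these lemmas, we prove our main result.

**Theorem 1.** *Let $r<s<2r$, $q=\lceil r/(2r-s)\rceil$, $0<\varepsilon\le1$, and $\kappa=\varepsilon/(r+s)$. Suppose that $(r,s)$ nucleus decomposition can be solved in $O(m\alpha^{s-2-\varepsilon})$ time on all graphs. Then every order-$q$ circuit of size $S$ and volume $W$ can be evaluated in $O(S+W^{1-\kappa}S^{\kappa})$ time. In particular, $\mathrm{Seq}_q$ is false.*

*Proof.* If $W<2^{r+s}S$, we evaluate the circuit directly. Otherwise, let $a$ be the largest even integer with $a^{r+s}\le W/S$. We have $W/S\le\min(T,N^{q-1})$ and $(g+1)(q-1)\le (r-1)+d<r+s$. Hence $a^{d+1}\le T$ and $a^{g+1}\le N$. Padding therefore gives the divisibility needed by Lemma 4, while changing $S$ and $W$ by only constant factors.

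We use the standard dual-rail encoding [14]. Each wire $w$ receives bits $w^0$ and $w^1$, and the *intended* assignment has $w^b=1$ exactly when the wire has value $b$. A constant wire uses a Zero constraint, and NOT exchanges the two bits. For $w=u\wedge v$, we impose $w^1\le u^1$, $w^1\le v^1$, and $w^0\le u^0\vee v^0$. OR gates are symmetric.

For the $t$-th product gate, let $x_h[t,(i,b)]$ be bit $b$ of wire $i$ of its $h$-th argument. For $\lambda=((i_1,b_1),\dots,(i_{q-1},b_{q-1}))$, define the constants
$$\mu^1[\lambda,j]=M(i_1,\dots,i_{q-1},j)\,b_1\cdots b_{q-1},\qquad \mu^0[\lambda,j]=1-\mu^1[\lambda,j].$$
Under the intended assignment, exactly $L=a^d/2^{q-1}$ tuples in each box have all of their literals true. Output $j$ of the gate is 1 if and only if one of these tuples, in some box, has $\mu^1=1$. We therefore impose (2) twice. The bits $w^1$ of the output wires use $(\mu^1,\ \theta=1,\ \vee)$, and their bits $w^0$ use $(\mu^0,\ \theta=L,\ \wedge)$.

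Each bit of a wire is now bounded by a monotone function of earlier bits, and the intended assignment meets every such bound with equality. By induction in topological order, it is the greatest solution.

The system has weight $O(W/a^s+Sa^r)$. By Lemma 3, a single nucleus decomposition finds its greatest solution in time
$$O\big((W/a^s+Sa^r)\cdot a^2\cdot a^{s-2-\varepsilon}\big)=O\big(a^{-\varepsilon}(W+Sa^{r+s})\big)=O(W^{1-\kappa}S^\kappa).\tag{3}$$

Unrolling a recurrent network for $T=N$ steps gives $W=N^{q+1}$ and $S=O(N^{5/2}+N^q)=O(W/\sqrt N)$. The running time is then $O(TN^{q-\kappa/2})$, which contradicts $\mathrm{Seq}_q$. ∎

Systems may also be cyclic, which lets us compute greatest fixed points. The *simulation preorder* of a vertex-labeled directed graph is the largest relation $R$ with the following property. Whenever $R(u,v)$ holds, $u$ and $v$ have the same label, and for every edge $u\to u'$ there is an edge $v\to v'$ with $R(u',v')$.

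**Corollary 1.** *Let $r<s\le 3r/2$, and suppose that $(r,s)$ nucleus decomposition can be solved in $O(m\alpha^{s-2-\varepsilon})$ time, where $0<\varepsilon\le 1$. Then the following take $O(N^{3-\varepsilon/(r+s)})$ time:*

1. *evaluating a circuit with $N$ products by an $N\times N$ Boolean matrix and $O(N^2)$ ordinary gates;*
2. *computing the simulation preorder of an $N$-vertex graph.*

*Proof.* Here $q=2$, and the first claim is Theorem 1 with $W=N^3$ and $S=\Theta(N^2)$.

For the second, let $a$ be the largest even integer with $a^{r+s}\le N$. Pad the graph with isolated vertices to obtain the divisibility for $T=N$. Set $R(u,v)=0$ when the labels differ, and impose
$$E(u',v)\le\bigvee_{v\to v'}R(u',v'),\qquad R(u,v)\le\bigwedge_{u\to u'}E(u',v).$$
In the greatest solution, $R$ is the simulation preorder.

Both constraints are instances of (2) with $x_1[t,(i,0)]=1$ and $\mu[(i,1),j]=\mathbf 1[j\to i]$. The first has $y[t,j]=E(t,j)$, $x_1[t,(i,1)]=R(t,i)$, $\mu[(i,0),j]=0$, $\theta=1$, and $\vee$. The second has $y[t,j]=R(j,t)$, $x_1[t,(i,1)]=E(i,t)$, $\mu[(i,0),j]=1-\mathbf 1[j\to i]$, $\theta=a^d/2$, and $\wedge$. The running time is given by (3). ∎

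**Discussion.** The reduction reads only one level of the decomposition, and for a circuit with one output it reads only one core number. The condition $s<2r$ enters through $g\ge1$: an $r$-clique must hold the $d$ coordinates that name a product, and at least one more that names a position in a vector. The arboricity of our graphs is a small power of $m$, so Theorem 1 does not address algorithms that are faster only on dense graphs. We treat those in Section 6.

## 5 Edge Deletions

In the *decremental nucleus problem*, we are given a graph and an integer $k$. We then receive, online, at most $m$ operations. Each operation deletes an edge or asks whether a given $r$-clique has core number at least $k$. Here $m$ and $\alpha$ refer to the initial graph.

Peeling solves this problem in $O(m\alpha^{s-2})$ expected total time. We store all $r$-cliques and $s$-cliques and peel to level $k$. After each deletion, we remove the $r$-cliques containing the edge and resume. For this problem, our lower bound needs no new hypothesis.

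**Theorem 2.** *Let $r<s<2r$ and $q=\lceil r/(2r-s)\rceil$. Under the $\mathrm{OuMv}_q$ hypothesis, the decremental nucleus problem cannot be solved in $O(m\alpha^{s-2-\varepsilon})$ total time for any $\varepsilon>0$. For $s\le3r/2$, the OMv hypothesis suffices.*

*Proof.* We may assume that $\varepsilon\le1$. Given $M\subseteq[N]^q$, let $a$ be the largest even integer with $a^{r+s}\le N$, and pad $N$ as before. Build the system for (2) with $T=N$, $\mu=\mu^1$, $\theta=1$, and $\vee$. Attach to each bit $x_h[t,(i,1)]$ a *switch*, which is the register of a Zero constraint with its threshold lowered from 2 to 0. A switch always survives, so it does not constrain its bit.

Suppose that we delete an edge $e$ of a switch. The vertices and edges added by Lemma 1 depend only on the blocks and thresholds, so the lemma applies to $G-e$ and $H-e$. The $s$-cliques of $H$ that contain $e$ all lie on the chain of the switch's link, and at least one does. Losing one of them peels the whole interior of the chain. The effect is thus the same as adding a Zero constraint on the bit.

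To answer the $t$-th query $(U^1,\dots,U^q)$, we delete an edge from the switch of $x_h[t,(i,1)]$ for all $h<q$ and $i\notin U^h$. We then ask for the clique of $y[t,j]$ for all $j\in U^q$. These bits depend only on the inputs with index $t$, so one of them is 1 exactly when the query meets $M$.

Each operation concerns a different register, so there are at most $m$ operations. By (3), with $W=N^{q+1}$ and $S=\Theta(N^q)$, the total time is $O(N^{q+1-\varepsilon/(r+s)})$. ∎

## 6 Dense Graphs

For $s=r+1$, the bound of [24] is $O(m^{(r+1)/2})$, and hence $O(n^{r+1})$. To match it, we run $n^{r-1}$ steps of a recurrent network in a graph with $O(n)$ vertices. Here the cost of protecting an input is shared among the many monomials in which that input occurs.

**Theorem 3.** *Let $r\ge2$ and $0<\varepsilon\le1$. If $(r,r+1)$ nucleus decomposition can be solved in $O(n^{r+1-\varepsilon})$ time, then $\mathrm{Seq}_q$ is false for every even $q\ge6/\varepsilon$. Since $m\le n^2$, the same holds for an $O(m^{(r+1-\varepsilon)/2})$-time algorithm.*

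*Proof.* Let $q=2c$, and let $(M,C,x_0)$ be an order-$q$ recurrent network. For a state $x$ and $w\in[N]^c$, define
$$p_w=\bigvee_{i\in[N]^c}M(i,w)\wedge x_{i_1}\wedge\dots\wedge x_{i_c}.$$
Coordinate $j$ of $M(x,\dots,x)$ is the OR of $p_{(i',j)}\wedge x_{i'_1}\wedge\dots\wedge x_{i'_{c-1}}$ over $i'\in[N]^{c-1}$. So an ordinary circuit with $O(N^c)$ gates computes the next state from $x$ and $p$.

*One step.* We build a graph $\Gamma$ with vertex thresholds, in which the support of a vertex is its number of chosen neighbors. Encode the ordinary circuit in dual rail, using the Zero and Or gadgets of Lemma 3, with a vertex for each narrow register and an edge for each link. In particular, there is a path for each literal of $x$, for each bit $p_w^b$, and for each literal of the next state. The threshold of a path vertex is the total number of its edges and links, including those added below.

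Let $\Delta=2N^c$, and give each literal of $x$ a further $\Delta+1$ ports. For each $\lambda\in\Lambda^c$, add a *reader* with threshold $\Delta+1$. For each literal in $\lambda$, connect the reader to these $\Delta+1$ ports of the complementary literal.

Call $\lambda$ *good* for $w$ if it has the form $((i_1,1),\dots,(i_c,1))$ with $M(i,w)=1$. For each $w$, add two *row* vertices.

- Row $(w,0)$ is adjacent to a port of $p_w^0$ and to the readers of the good tuples. Its threshold is its degree.
- Row $(w,1)$ is adjacent to a port of $p_w^1$ and to all other readers. Its threshold is its degree minus $(N^c-1)$.

Consider a supported set in which every chosen literal of $x$ is true. There are only $\Delta$ rows, so a chosen reader has a chosen complementary literal. Thus the readers of the $N^c$ tuples satisfied by $x$ are all absent. If $p_w^0$ is chosen, then row $(w,0)$ has all of its readers, so no good tuple is satisfied and $p_w=0$. If $p_w^1$ is chosen, then row $(w,1)$ lacks at most $N^c-1$ readers, so some satisfied tuple is good and $p_w=1$. As in Theorem 1, every chosen bit is then true.

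Conversely, extend the intended assignment by the readers of all unsatisfied tuples and by the rows $(w,p_w)$. The same counts show that these rows meet their thresholds. Each chosen reader has $\Delta+1$ chosen ports. Each port of a true literal has all of its readers, because their tuples are unsatisfied. So this set is supported.

We can make $\Gamma$ bipartite. Put the readers and the Zero and Or vertices on one side, and the rows on the other. Then double the length of each path, so that each port can be selected on the required side. We also select, on a single side, sets $\mathrm{In}$ and $\mathrm{Out}$ containing one fresh port for each literal of the current state and of the next state, respectively. The graph $\Gamma$ has $O(N^{c+1})$ vertices, and its thresholds are at most $a=(2N)^c+2$.

*Many steps.* Let $n_0=N^{c+1}$ and $T=n_0^{r-1}$. Add $r-1$ independent *clock* classes of size $n_0$, joined to each other and to $\Gamma$. Together with the two sides of $\Gamma$, they form a component with $r+1$ classes, whose blocks are the sets of $r$ classes.

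A choice of one vertex from each clock class is a time $t\in\{0,\dots,T-1\}$, written in base $n_0$. The $r$-clique $(t,v)$ receives the threshold of $v\in\Gamma$, and all other $r$-cliques of the component receive threshold 0. The $(r+1)$-cliques consist of a time and an edge of $\Gamma$. So the component behaves as $T$ independent copies of $\Gamma$.

It remains to connect consecutive copies. Fix $\ell\in[r-1]$, and consider the times $t<T-1$ whose increment changes exactly $\ell$ digits. These times form a Cartesian product of digit sets, as do their successors, and the increment acts on each digit separately. With $\mathrm{Out}$ and $\mathrm{In}$ respectively, they form two registers with equal part sizes. Number these so that corresponding entries represent the same literal at consecutive times, and link both to a new register with threshold 2.

At time 0, link the true literals of $x_0$ in $\mathrm{In}$ to a new register with threshold 0, and the false ones to a new register with threshold 2. At time $T-1$, link $\mathrm{Out}$ to a new register with threshold 0. Every entry $(t,v)$ with $v\in\mathrm{In}\cup\mathrm{Out}$ now has exactly one link.

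By induction on $t$, a supported family contains only true literals of each $x_t$, and the actual run gives a supported family. By Lemma 2, the survivors in $\mathrm{Out}$ at time $T-1$ specify $x_T$.

There are $O(1)$ links and blocks. So Lemma 1, with $d=1$, gives a graph on $O(n_0)$ vertices in $O(n_0^2)$ time. Decomposing it takes time
$$O(n_0^{r+1-\varepsilon})=O\big(TN^{q+2-\varepsilon(c+1)}\big)=O(TN^{q-1}).\qquad∎$$

## 7 Conclusion

For $r<s<2r$, peeling can execute dependent tensor–vector products at a constant number of $s$-cliques per elementary operation. As a result, the $O(m\alpha^{s-2})$ bound is optimal under $\mathrm{Seq}_q$, and it is optimal for decremental algorithms under $\mathrm{OuMv}_q$. Two questions remain within this range: whether the order-2 hypothesis suffices for all of our bounds, and whether the dense bound extends to $s\ge r+2$.

## Appendix A: Discussion of the Hypothesis

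We show here that a cubic lower bound for truss decomposition implies the hardness of online matrix–vector products over the integers. The proof uses lazy matrix updates in the style of Demetrescu and Italiano [12].

**Theorem 4.** *Let $c\ge2$ and $0<\varepsilon\le1$. Suppose that a deterministic algorithm preprocesses any $b\times b$ 0/1 matrix in $O(b^c)$ time, and then multiplies it over the integers by any 0/1 vector in $O(b^{2-\varepsilon})$ time. Then $(2,3)$ nucleus decomposition can be solved in $O(n^{3-\eta^2/4})$ time, where $\eta=\varepsilon/(6c)$.*

*Proof.* Cut a $B\times B$ matrix into blocks of side $B^{1/(2c)}$. Preprocessing then takes $O(B^{5/2})$ time, and each product takes $O(B^{2-3\eta})$ time.

*Dynamic products.* We first maintain two $B\times B$ 0/1 matrices $X$ and $Y$ under entry flips and queries for $(XY)_{ij}$. Each operation will take $O(B^{1-\eta})$ amortized time, after $O(B^{3-3\eta})$ initialization.

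We work in phases of $B^{2-2\eta}$ flips. At the start of a phase, we save the matrices as $X_0$ and $Y_0$, preprocess $X_0$ and $Y_0^{\mathsf T}$, and compute $X_0Y_0$. This takes $O(B^{3-3\eta})$ time. We answer queries using
$$XY=XY_0+X_0Y-X_0Y_0+(X-X_0)(Y-Y_0).$$

We recompute row $i$ of $XY_0$ after every $B^{1-\eta}$ flips in row $i$ of $X$. A query corrects the stored value by scanning the flips made since then. The columns of $X_0Y$ are handled symmetrically.

For the last term, call a row of $X$ or a column of $Y$ *heavy* once it has had $B^{1-\eta}$ flips in the phase. At most $B^{1-\eta}$ rows and columns are heavy. If row $i$ or column $j$ is not heavy, a query scans its flips. For heavy pairs, we store the term explicitly. A flip changes at most $B^{1-\eta}$ stored values. A row or column that becomes heavy costs $O(B^{2-2\eta})$ time, which we charge to its flips.

*Peeling.* We start at level $k=0$. We repeatedly delete an edge that lies in at most $k$ triangles and give it core number $k$, and we increment $k$ when there is no such edge. Let $A$ be the current adjacency matrix. We maintain $A^2$ as above, with $B=n$.

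Let $\Delta=n^{1-\eta/2}$. Every edge starts out *far*. We query the triangle count of a far edge initially, whenever one of its endpoints has lost another $\Delta$ edges, and whenever $k$ has grown by another $\Delta$. These queries take $O(n^2\cdot(n/\Delta)\cdot n^{1-\eta})=O(n^{3-\eta/2})$ time.

If a query returns at most $k+3\Delta$, the edge becomes *near*. A far edge therefore always lies in more than $k$ triangles. A near edge keeps an exact count, and near edges are bucketed by their counts. Once its count is at most $k$, the edge stops being near and is queued for deletion. So each count is decremented at most $3\Delta$ times.

Let $E$ be the adjacency matrix of the near edges. When we delete $uv$, we must list all $w$ with $E_{uw}A_{wv}=1$, and likewise with $u$ and $v$ exchanged. Split the vertices into groups of size $B=n^{\eta/4}$. For each triple of groups, maintain the product of the corresponding submatrices of $E$ and $A$. To list the vertices $w$, query the $n/B$ relevant products, and scan only the groups with a nonzero answer.

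There are $O(n^2)$ flips and listings, each touching $O(n/B)$ products. Including initialization, they take $O(n^3/B^\eta)=O(n^{3-\eta^2/4})$ time. Each scanned group yields a decrement, so the scans take $O(n^2\Delta B)=O(n^{3-\eta/4})$ time. ∎
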